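# OPTIMAL RATES OF CONVERGENCE FOR OPERATORS OF NEGATIVE ORDER DEPEND ON THE BASIS

Claude

*Autonomous unpublished manuscript*

Let a regression function $f$ of $d$ variables lie in an ellipsoid of smoothness $p$ relative to a uniformly bounded orthonormal basis, and let $T$ be a diagonal operator of order $q$. Suppose that the design is unknown and that its Gram operator has spectrum in $[1-r,1+r]$, where $0<r<1$. For $0\le q<p$, Koo (1993) found the optimal rate $n^{-(p-q)/(2p+d)}$ for $T(f)$, whatever the basis. For $-d/2<q<0$, we show that this rate is attainable for every basis, uniformly over designs, if and only if $q\ge-2p^2/d$. When $p<d/2$ and $q<-2p^2/d$, the worst rate over all bases is $n^{-p/d}$. Our main result concerns the same range under the additional assumption that the Lebesgue constants are polylogarithmic. The worst rate is then, up to powers of $\log n$,

$$n^{-p/d}\exp\{-\kappa\sqrt{\log n}\},\qquad \kappa^2=2\,\frac pd\Big(1-\frac{2p}d\Big)\operatorname{arccosh}\frac1r .$$

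It occurs for an incomplete subsystem of the Walsh system. For the trigonometric basis with $d=1$, which satisfies the same assumptions, $\kappa$ is replaced by $\sqrt2\,\kappa$.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $E(Y\mid X)=f(X)$. Koo (1993) determined how well $T(f)$ can be estimated when $T$ is a linear operator of order $q\ge0$. His theorem asks little of the basis and the design. The basis functions must be uniformly bounded, and the norm induced by the design must be equivalent to the norm of the function space. The rate is the same for all such bases and designs.

His formula also makes sense for $q<0$. This case covers the following operators on periodic functions on $[0,1]$.

EXAMPLE 1 (Integration). The operator keeps the mean of $f$ and divides the $j$th Fourier coefficient by $2\pi ij$ for $j\ne0$. Here $q=-1$.

EXAMPLE 2 (Fractional integration). The divisor is $(2\pi ij)^{\mu}$ with $\mu>0$. Here $q=-\mu$.

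EXAMPLE 3 (Convolution). The operator is convolution with a known filter whose Fourier coefficients have modulus of order $(1+|j|)^{q}$.

We ask how far the theorem extends in this direction, and what replaces it when it fails. Past the failure point, the optimal rate depends on the basis, and it can depend on the constants in the norm equivalence.

Integrals of a regression function under an unknown design were studied by Delyon and Portier (2016) and by Holzmann and Meister (2024). The latter obtained the parametric rate without smoothness of the design, and showed that some smoothness of $f$ is needed for it. Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) and Liu, Mukherjee, Newey and Robins (2017) developed bias corrections of high order for related functionals. For linear models with unknown covariance, see Kong and Valiant (2018) and Lu (2026). The result closest in form to ours is that of Aronow and Lopatto (2026). For the noise variance under a rough design, they place the minimax risk between $cn^{-\lambda}e^{-C\sqrt{\log n}}$ and $Cn^{-\lambda}$. In our problem a factor of this type occurs in both bounds, with the same constant in the exponent.

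The main lower bound uses an additive model with about $\sqrt{\log n}$ components, linked by a Gaussian chain. Each component is scrambled at its own resolution. The sign of the quantity to be estimated is visible only through observations that collide in every component. The argument resembles information percolation [Polyanskiy and Wu (2020)]. Gaussian copulas were used to obtain norm equivalence in additive models by Guo and Zhang (2022).

The matching estimator begins with a multilevel fit of the kind used by Krieg (2019). It continues with the heavy ball iteration of Polyak (1964), run on growing spaces of dimension larger than $n$. The trigonometric case is included for comparison. It is treated by polynomial approximation and moment matching, a method that goes back to Lepski, Nemirovski and Spokoiny (1999).

Section 2 states the theorem and Section 3 proves it. Four lemmas are proved in the Appendix.

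## 2. Main result

Let $F$ be a Hilbert space of real functions with orthonormal basis $\psi_1,\psi_2,\dots$, and write $f_\theta=\sum_j\theta_j\psi_j$. Koo indexes the basis by $\mathbb Z^d$. We list those indices by increasing length and put

$$s=p/d>0,\qquad t=-q/d>0 .$$

Up to constants, his smoothness class becomes

$$\mathcal F=\Big\{f_\theta:\ \sum_j j^{2s}\theta_j^2\le C_1\Big\}.$$

A known linear operator $T$ from $F$ to a Hilbert space $G$ has order $q$ if

$$\|T(f_\theta)\|_G^2\asymp\sum_j j^{-2t}\theta_j^2 .$$

This includes the diagonal operators whose multipliers on $\mathbb Z^d$ have modulus of order $(1+|j|)^q$.

The first four conditions below are Koo's.

CONDITION 1. The Kullback–Leibler information between the laws of $Y$ given $X=x$ under $f_1$ and $f_2$ is at most $C_2|f_1(x)-f_2(x)|^2$.

CONDITION 2. $\operatorname{Var}(Y\mid X)\le\sigma^2$, where $\sigma>0$.

CONDITION 3. $(1-r)\|f\|_F^2\le Ef(X)^2\le(1+r)\|f\|_F^2$ for $f\in F$, where $0<r<1$.

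CONDITION 4. $\|\psi_j\|_\infty\le C_5$ for all $j$.

CONDITION 5. For all $k\ge1$ and all finite linear combinations $f$ of the $\psi_j$,

$$\Big\|\sum_{j\le k}\langle f,\psi_j\rangle_F\,\psi_j\Big\|_\infty+\Big\|\sum_{j\le k}E\{f(X)\psi_j(X)\}\,\psi_j\Big\|_\infty\le C_6(1+\log k)^{\nu}\|f\|_\infty .$$

General constants $C_3<C_4$ in Condition 3 reduce to the stated form, with $r=(C_4-C_3)/(C_4+C_3)$, by rescaling the inner product. In Condition 5 we fix any $\nu\ge5$ and any $C_6$ larger than a suitable absolute constant. For the trigonometric basis of $L_2[0,1]$, Condition 3 says that $X$ has a density with values in $[1-r,1+r]$. Condition 5 then follows from the $L_1$ bound for the Dirichlet kernel.

For a basis satisfying Condition 4, define

$$R_n=\inf_{\hat T_n}\ \sup\ \{E\|\hat T_n-T(f)\|_G^2\}^{1/2}.$$

The supremum is over all laws of $(X,Y)$ with $f\in\mathcal F$ that satisfy Conditions 2 and 3. In particular, it runs over designs. Define $R_n^*$ in the same way with Condition 5 added. The estimator may use $s$, $t$ and the constants in the conditions. Our upper bounds do not need Condition 1, and our lower bounds use normal errors of variance $\sigma^2$, which satisfy it with $C_2=1/(2\sigma^2)$.

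Put $J=\lceil n^{1/(2s+1)}\rceil$ and $v_n^2=n^{-1}\sum_{j\le J}j^{-2t}$. Then

$$v_n\asymp\begin{cases}n^{-(p-q)/(2p+d)},&-d/2<q<0,\\ (\log n/n)^{1/2},&q=-d/2,\\ n^{-1/2},&q<-d/2.\end{cases}$$

Finally, let $L=\log n$ and $\tau=\operatorname{arccosh}(1/r)$. For $s<1/2$, let $\kappa=\{2s(1-2s)\tau\}^{1/2}$.

**THEOREM.** *Let $q<0$. The following bounds hold for large $n$, with constants that do not depend on $n$.*

(a) *For every basis satisfying Condition 4, $R_n\lesssim v_n+n^{-s}$. For the Rademacher system, with $F$ its closed span, $R_n\asymp v_n+n^{-s}$.*

(b) *Let $s<1/2$. For every basis satisfying Condition 4,*

$$R_n^*\lesssim v_n+n^{-s}e^{-\kappa\sqrt L}L^{C}.$$

*There is an enumerated subsystem of the Walsh system, with $F$ its closed span, for which*

$$R_n^*\gtrsim v_n+n^{-s}e^{-\kappa\sqrt L}L^{-C}.$$

(c) *Let $d=1$ and $s<1/2$. For the trigonometric basis, $R_n=R_n^*$ and*

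$$v_n+n^{-s}e^{-\sqrt2\kappa\sqrt L}\lesssim R_n\lesssim v_n+n^{-s}e^{-\sqrt2\kappa\sqrt L}L^{C}.$$

If $s<1/2$ and $t>2s^2$, then $v_n$ is smaller than $n^{-s}$ by a power of $n$. If $t<1/2$ and $t\le 2s^2$, then $n^{-s}\lesssim v_n$. This gives the following.

**COROLLARY.** *For $-d/2<q<0$, the bound $R_n\lesssim n^{-(p-q)/(2p+d)}$ holds for all bases satisfying Condition 4 if and only if $q\ge-2p^2/d$. The same is true of $R_n^*$. If $d=1$, $p<1/2$ and $q<-2p^2$, then $R_n^*$ for the system in (b) exceeds $R_n^*$ for the trigonometric basis by more than any power of $\log n$.*

The lower bounds other than $v_n$ come from tests with error probability at least $1/4$. They therefore also exclude faster rates in probability, uniformly over designs.

The systems in (a) and (b) are incomplete in $L_2[0,1]$, as Koo's setting allows. For them, Condition 3 does not bound the design density. We do not know whether the rate in (b) can occur for a complete basis, and we have not determined the powers of $L$.

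## 3. Proof

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. Put $\rho=e^{-\tau}$, so that $r=2\rho/(1+\rho^2)$ and

$$\frac1{1-r\cos\phi}=\frac{1+\rho^2}{1-\rho^2}\Big(1+2\sum_{i\ge1}\rho^i\cos i\phi\Big).\tag{3.1}$$

When $s<1/2$, put $m_*=\kappa\sqrt L/\tau$, so that

$$\tau m_*^2/(2s)=(1-2s)L.\tag{3.2}$$

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and

$$\mathsf H^2(P,Q)\le\int\frac{(dP-dQ)^2}{dP+dQ}\le2\,\mathsf H^2(P,Q).\tag{3.3}$$

### LOWER RATES OF CONVERGENCE

All three systems are orthonormal for the uniform design on $[0,1]$. When $d>1$ we use only the first coordinate of $X$.

Under the uniform design, take $\theta_j=\pm cn^{-1/2}$ for $j\le J$ and $\theta_j=0$ otherwise. These functions lie in $\mathcal F$ if $c$ is small. Changing one sign gives Kullback–Leibler information $2c^2/\sigma^2$ for the sample. Assouad's lemma gives the lower bound $v_n$.

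For the remaining terms it suffices to bound the error in estimating $\theta_1$, because $\|T(f_\theta)-T(f_{\theta'})\|_G\gtrsim|\theta_1-\theta_1'|$.

**Part (a).** Let $\psi_j$ be the Rademacher functions. Put $k=2n$ and choose an even integer $h$ with $\gamma=h/\sqrt k\in[r/2,r]$. Let

$$Z=k^{-1/2}\sum_{j=2}^{k+1}\psi_j,\qquad \pi_0=\frac{1-\gamma^2}{k-\gamma^2}\le\frac1k .$$

We specify the design through the law of the signs $\psi_j(X)$. The sign $\psi_1$ is uniform. With probability $1-\pi_0$, the vector $(\psi_2,\dots,\psi_{k+1})$ is uniform subject to $Z=-\gamma\psi_1$. With probability $\pi_0$, all its entries equal one independent uniform sign. The later signs are independent and uniform.

We have $EZ^2=1$, so $\psi_2,\dots,\psi_{k+1}$ are uncorrelated by exchangeability. Also $E\psi_1Z=-(1-\pi_0)\gamma$. The Gram operator therefore differs from the identity by an operator of norm at most $r$, and Condition 3 holds.

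The functions $\pm cn^{-s}(Z+\gamma\psi_1)$ lie in $\mathcal F$. With probability at least $1/2$, both vanish at every sample point. Their first coefficients differ by a multiple of $n^{-s}$, which proves the lower bound in (a).

**Part (b): the basis.** Identify numbers in $[0,1]$ with their binary digit sequences, and let $\oplus$ be digitwise addition modulo 2. Split the digit positions into infinitely many infinite sets. This identifies a uniform $x$ with independent uniform variables $(w,u_0,u_1,\dots)$.

Let $\mathrm{wal}_a$ be the Walsh–Paley functions. Let $\ell(a)$ be the number of binary digits of $a$, with $\ell(0)=0$. Our system consists of the distinct Walsh functions

$$\mathrm{wal}_a(w)\,\mathrm{wal}_b(u_i),\qquad i\ge0,\quad a\ge0,\quad b\ge1 .$$

The *level* of such a function is $\max\{i,\ell(a)+\ell(b)\}$. Enumerate the functions by level, then by $(i,\ell(a),\ell(b))$, and then by $(a,b)$, using lexicographic order. Thus $\psi_1=\mathrm{wal}_1(u_0)$. The number of functions of level at most $\ell$ lies between $2^\ell-1$ and $C\ell^22^\ell$. The space $F$ consists of the square integrable sums $\sum_ih_i(w,u_i)$ with $\int h_i(w,u)\,du=0$.

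**Part (b): the priors.** Let $m=\lceil m_*+B\log L\rceil$, where $B$ is a large constant. Choose powers of two

$$K\in[n,2n),\qquad H\in[L^2,2L^2),\qquad D_i\in[e^{\tau(m-i)/s},\,2e^{\tau(m-i)/s}),\quad1\le i\le m .$$

Divide the range of $w$ into $K$ equal *cells*. For $1\le i\le m$, divide the range of $u_i$ into $HD_i$ equal intervals. Independently for each cell and each such $i$, draw the following hidden variables:

- a uniform random bijection from $\{1,\dots,H\}\times\{0,\dots,D_i-1\}$ onto these intervals;
- an independent uniform shift in $[0,1]$ for each interval.

The hidden variables are common to all observations. They determine a design as follows.

Draw $w$ and the $u_i$ with $i>m$ independently and uniformly. Independently draw $(Z_0,\dots,Z_m)\sim N(0,\Gamma)$, where $\Gamma$ is tridiagonal with diagonal entries $1$ and adjacent entries $-r/2$. Put $u_0=\Phi(Z_0)$, where $\Phi$ is the normal distribution function. For $1\le i\le m$, write

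$$\Phi(Z_i)=(b+y)/D_i,\qquad b\in\{0,\dots,D_i-1\},\quad 0\le y<1,$$

and call $b$ the *bin* of $Z_i$. Draw a fresh uniform *label* $h\in\{1,\dots,H\}$. Using the hidden variables of the cell containing $w$, place $u_i$ in the interval assigned to $(h,b)$, at relative position $y\oplus(\text{the shift of that interval})$.

Given the hidden variables, each pair $(w,u_i)$ is uniform on the square, and $Z_i$ is a function $z_i(w,u_i)$. Define

$$f_\pm=\pm\sum_{i=0}^m\beta_iz_i,\qquad \beta_i=\delta\,\frac{\sinh((i+1)\tau)}{\sinh((m+1)\tau)},\qquad\delta=n^{-s}L^{-3}.$$

**LEMMA 3.1.** *For every value of the hidden variables, the design satisfies Conditions 3 and 5, and $f_\pm\in\mathcal F$. The uniform design also satisfies Condition 5.*

The proof is in the Appendix.

The first coefficient of $f_\pm$ is $\mp(2/\pi)^{1/2}\beta_0$, and

$$\beta_0\gtrsim\delta e^{-\tau m}\gtrsim n^{-s}e^{-\kappa\sqrt L}L^{-C}.$$

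It remains to show that the two laws of the sample, averaged over the hidden variables, have Hellinger distance tending to zero.

**Part (b): the information in one cell.** Since $r\cosh\tau=1$, we have $(\Gamma\beta)_i=0$ for $i<m$. Hence $f_\pm(X)$ is centered normal with variance $\beta_m(\Gamma\beta)_m\le\delta^2$. Moreover, the normal vector $(Z_0,\dots,Z_m,Y)$ has tridiagonal covariance. For $1\le i\le m$, it follows that

$$(Z_0,\dots,Z_{i-1})\ \text{ is independent of }\ (Z_{i+1},\dots,Z_m,Y).\tag{3.4}$$

Condition on the observed values of $w$, and discard the coordinates $u_i$ with $i>m$, which are independent of everything else. The data in different cells are then independent. With probability at least $1-K/\lfloor L\rfloor!\to1$, no cell contains more than $L$ observations.

Fix a cell with $N\le L$ observations. Let $\mathbf Z_i$, $\mathbf u_i$ and $\mathbf Y$ be the vectors of their $N$ values. Let $Q_\pm$ be the law of $(\mathbf Z_0,\dots,\mathbf Z_m,\mathbf Y)$, and let $P_\pm$ be the law of the data $(\mathbf Z_0,\mathbf u_1,\dots,\mathbf u_m,\mathbf Y)$.

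Let $\mathcal K_i(\mathbf z,\cdot)$ be the law of $\mathbf u_i$ given $\mathbf Z_i=\mathbf z$, averaged over the labels and the hidden variables. Then $P_\pm=\mathcal KQ_\pm$, where $\mathcal K=\bigotimes_{i=1}^m\mathcal K_i$ leaves $\mathbf Z_0$ and $\mathbf Y$ unchanged.

Let $\mathcal E_i$ be the law of $N$ uniform points conditioned to lie in distinct intervals of length $1/(HD_i)$. We regard it as a kernel that ignores its input. Let $B_i$ be the event that two entries of $\mathbf Z_i$ have the same bin. The kernels have three properties.

1. $\mathcal K_i(\mathbf z,\cdot)=\mathcal E_i$ outside $B_i$. Indeed, whenever the $N$ pairs of label and bin are distinct, the random bijection and shifts produce the law $\mathcal E_i$.
2. $\mathcal K_i(\mathbf z,\cdot)\ge\frac12\mathcal E_i$ for all $\mathbf z$. Indeed, the labels are distinct with probability at least $1-N^2/(2H)\ge\frac12$.
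3. $\mathcal K_i(-\mathbf z,\cdot)=\mathcal K_i(\mathbf z,\cdot)$ for almost all $\mathbf z$. Indeed, negation permutes the bins and complements the digits of $y$. These changes are absorbed by the bijection and the shifts.

Suppose that one or more factors of $\mathcal K$ are replaced by the corresponding $\mathcal E_i$. We claim that the resulting kernel sends $Q_+$ and $Q_-$ to the same law. Let $i$ be a replaced index, so that $\mathbf Z_i$ may be integrated out. Passing from $Q_+$ to $Q_-$ negates $\mathbf Y$. By (3.4) and the symmetry of centered normal laws, this has the same effect as negating $\mathbf Z_{i+1},\dots,\mathbf Z_m$. By property 3 the output law does not change, which proves the claim.

Expanding the tensor product below and applying the claim gives

$$P_+-P_-=\Big\{\bigotimes_{i=1}^m(\mathcal K_i-\mathcal E_i)\Big\}(Q_+-Q_-).$$

Properties 1 and 2 give $|\mathcal K_i-\mathcal E_i|\le3\cdot1_{B_i}\mathcal K_i$. With $B_*=\bigcap_{i=1}^mB_i$, we obtain the inequality of measures

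$$|P_+-P_-|\le3^m\,\mathcal K(1_{B_*}|Q_+-Q_-|).$$

For a finite measure $Q$ and a function $\varphi\ge0$, the density of $\mathcal K(\varphi Q)$ with respect to $\mathcal KQ$ is a conditional expectation of $\varphi$. Apply Jensen's inequality with $Q=Q_++Q_-$, and use (3.3). This gives

$$\mathsf H^2(P_+,P_-)\le9^m\int_{B_*}\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le\frac{2\cdot9^m}{\sigma^2}\,E\Big\{1_{B_*}\sum_{a=1}^Nf_+(X_a)^2\Big\}.$$

In the last step we conditioned on the $\mathbf Z_i$ and used the Hellinger distance between normal laws. Splitting each summand at $|f_+(X_a)|=\delta L$ yields

$$\mathsf H^2(P_+,P_-)\le C9^mN\delta^2\{L^2P(B_*)+e^{-L^2/4}\}.\tag{3.5}$$

**LEMMA 3.2.** $P(B_*)\le N^{2m}(1-r^2)^{-m/2}\prod_{i=1}^mD_i^{-1}$.

The proof is in the Appendix.

Sum (3.5) over the cells. The squared Hellinger distance for the whole sample is at most

$$n^{1-2s}L^{Cm}\exp\{-\tau m(m-1)/(2s)\}+o(1),$$

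where $C$ does not depend on $B$. By (3.2),

$$\frac{\tau m(m-1)}{2s}-(1-2s)L\ge\frac{\tau}{2s}(m-1)(B\log L-1).$$

The distance therefore tends to zero if $B$ is large. This proves the lower bound in (b).

**Part (c).** Put $\kappa'=\sqrt2\kappa$ and

$$k=\lceil ne^{\kappa'\sqrt L/(2s)}\rceil,\qquad m=\lceil\kappa'\sqrt L/(2\tau)\rceil,\qquad\delta=ck^{-s}.$$

Then $(n/k)^m\le n^{-(1-2s)}$. Divide $[0,1]$ into $k$ equal cells. Independently in each cell, draw a uniform angle $\phi$ and a sign $\chi$ with

$$E(\chi\mid\phi)=\frac{(1-r)\cos m\phi}{1-r\cos\phi}.$$

Let the design density be $1-r\cos\phi$ on the left half of the cell and $1+r\cos\phi$ on the right half. Let $f_\pm$ be $\pm\delta\chi$ on the left half and $0$ on the right half.

Since $\|f_\pm(\cdot+h)-f_\pm\|_2^2\lesssim\delta^2\min(1,k|h|)$ and $s<1/2$, we have $f_\pm\in\mathcal F$ for small $c$. By (3.1), $E\chi\asymp\rho^m$. Chebyshev's inequality shows that $\pm\int f_\pm\gtrsim\delta\rho^m$ with probability tending to one.

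Suppose that a cell has $N'$ observations on the left and $N''$ on the right. If $N'=0$, the two averaged likelihoods agree. Otherwise their difference is proportional to

$$E\{\cos(m\phi)(1-r\cos\phi)^{N'-1}(1+r\cos\phi)^{N''}\},$$

which vanishes if $N=N'+N''\le m$. For any $N$, convexity bounds the squared Hellinger distance by $CN\delta^2$. The expected number of observations lying in cells with $N>m$ is at most $n(n/k)^m$. The total squared distance is therefore $O(n\delta^2(n/k)^m)=o(1)$. As $\delta\rho^m\asymp n^{-s}e^{-\kappa'\sqrt L}$, the lower bound in (c) follows.

### ACHIEVABILITY

Let $f=f_\theta$, and let $|\cdot|$ denote the norm of $\ell_2$. Let $\Sigma=(E\psi_i(X)\psi_j(X))_{i,j}$, so that $\|I-\Sigma\|\le r$. Let $\Pi_k$ be the projection on the first $k$ coordinates. For a batch $S$ of observations, define

$$\hat R_S(u)=\Big(\frac1{\#S}\sum_{a\in S}\psi_j(X_a)\{Y_a-f_u(X_a)\}\Big)_{j\ge1}.$$

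Its mean is $\Sigma(\theta-u)$.

**LEMMA 3.3.** *Under Conditions 2–4 there is an estimator $\tilde\theta$ such that $\tilde\theta-\theta=e+e'$, where*

$$E|e|^2\lesssim n^{-2s},\qquad E\langle v,e'\rangle^2\lesssim|v|^2/n\quad\text{for all }v\in\ell_2 .$$

*Both $\tilde\theta$ and $e'$ are supported on the first $n$ coordinates.*

The proof is in the Appendix.

For every $0\le J_0\le J$, the lemma gives

$$E\sum_{j>J_0}j^{-2t}\{(\Pi_J\tilde\theta)_j-\theta_j\}^2\lesssim(J_0+1)^{-2t}n^{-2s}+v_n^2,\tag{3.6}$$

since the truncation error $J^{-2(s+t)}$ is $O(v_n^2)$. Taking $J_0=0$ and applying $T$ to the fitted function proves (a).

For (b) and (c), take $J_0=\lceil e^{2\kappa\sqrt L/t}\rceil$. The right side of (3.6) is then within the required bounds. It remains to estimate $\Pi_{J_0}\theta$.

**Part (b).** Let $m=\lfloor m_*-B\log L\rfloor$, where $B$ is a large constant. Compute $\tilde\theta$ from half of the sample. Divide the other half into batches $S_1,\dots,S_m$, each of size $n_1\asymp n/m$. Put $k_l=\lceil ne^{\tau l/s}\rceil$, $P_l=\Pi_{k_l}$ and $P_{-1}=P_0$. Starting from $\theta^{-1}=\theta^0=\tilde\theta$, define

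$$\theta^l=\theta^{l-1}+\rho^2(\theta^{l-1}-\theta^{l-2})+(1+\rho^2)P_l\hat R_{S_l}(\theta^{l-1}),\qquad1\le l\le m .$$

Let $A=(I-\Sigma)/r$, which is a self-adjoint contraction. The error $x_l=\theta^l-P_l\theta$ satisfies

$$x_l=2\rho P_lAx_{l-1}-\rho^2x_{l-2}+\eta_l+\xi_l .\tag{3.7}$$

Here

$$\eta_l=-2\rho P_lA(\theta-P_{l-1}\theta)+\rho^2(P_l-P_{l-2})\theta,\qquad|\eta_l|\lesssim n^{-s}\rho^l,$$

and the $\xi_l$ are martingale differences. For $v$ in the range of $P_l$, Conditions 2–4 give

$$E\langle v,\xi_l\rangle^2\lesssim\frac{\|f_v\|_\infty^2}{n_1}(1+E|x_{l-1}|^2),\qquad E|\xi_l|^2\lesssim\frac{k_l}{n_1}(1+E|x_{l-1}|^2).\tag{3.8}$$

Define operators $W_{l,h}$ by $W_{h-1,h}=0$, $W_{h,h}=P_h$ and

$$W_{l,h}=2\rho P_lAW_{l-1,h}-\rho^2W_{l-2,h},\qquad l>h .$$

The next lemma shows that changing the projection at each step does not spoil the contraction factor $\rho$.

**LEMMA 3.4.** $\|W_{l,h}\|\le(l-h+1)\rho^{l-h}$ *for $l\ge h$.*

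The proof is in the Appendix.

For $l\ge1$, the solution of (3.7) is

$$x_l=(W_{l,0}-\rho^2W_{l,1})x_0+\sum_{h=1}^lW_{l,h}(\eta_h+\xi_h).\tag{3.9}$$

Put $U_l=1+\max_{h\le l}E|x_h|^2$. Lemma 3.3 gives $U_0\lesssim1$. By (3.8), (3.9) and Lemma 3.4, we have $U_l\le Cme^{\tau l/s}U_{l-1}$. Hence

$$U_m\le L^{Cm}\exp\{\tau m^2/(2s)\}.\tag{3.10}$$

Let $\mathbf e_j$ be the $j$th unit vector, where $j\le J_0$. The vector $W_{m,h}^*\mathbf e_j$ is a sum of at most $2^m$ terms, with coefficients of modulus at most $2^m$. Each term is obtained from $\mathbf e_j$ by applying at most $m$ operators of the form $P_lA=(P_l-P_l\Sigma)/r$.

By Condition 5, each such operator multiplies the supremum norm of the associated function by at most $CL^\nu$. The function with coefficients $W_{m,h}^*\mathbf e_j$ is therefore bounded by $L^{Cm}$. Apply the first bound in (3.8) to this vector, and apply Lemmas 3.3 and 3.4 to the other terms of (3.9). With (3.10), we get

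$$E|\Pi_{J_0}(\theta^m-\theta)|^2\lesssim m^4\rho^{2m}n^{-2s}+\frac{J_0}{n}L^{Cm}\exp\{\tau m^2/(2s)\},$$

where $C$ does not depend on $B$. By (3.2),

$$\frac{\tau m^2}{2s}\le(1-2s)L-\frac{\tau}{2s}Bm_*\log L .$$

For large $B$, the second term is thus at most $n^{-2s}e^{-\sqrt L\log L}$. The first is at most $n^{-2s}e^{-2\kappa\sqrt L}$ times a power of $L$. This proves (b).

**Part (c).** Let $g$ be the design density. For $k$ a power of two, let $f_k$ be the projection of $f$ in $L_2(g)$ on the step functions with $k$ equal cells. Then $\|f-f_k\|_2\lesssim k^{-s}$.

Write $u=\log(k/n)$ and $V=\kappa'\sqrt L-3\log L$. Let $k_0$ be the power of two in $[n/L^2,2n/L^2)$, and let $k_1$ be the largest power of two with $su\le V$. Thus $\|f-f_{k_1}\|_2\lesssim n^{-s}e^{-V}$.

Estimate $f_{k_0}$ by the cell means of $Y$ if every cell has at least $cL^2$ observations, and by zero otherwise. For small $c$, the exceptional event has probability at most $ne^{-cL^2}$. Outside it, given the counts, each Fourier coefficient is estimated without bias and with variance $O(1/n)$.

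Now let $k_0<k\le k_1$. On a cell of length $1/k$, let $a$ and $b$ be the averages of $g$ and $gf$. Let $a'$ and $b'$ be the averages over the parent cell of length $2/k$. On the smaller cell,

$$f_k-f_{k/2}=(ba'-b'a)/(aa').$$

Put $m=\lceil(V-su)/\tau\rceil$. Formula (3.1) expands $1/a$ in Chebyshev polynomials of $(1-a)/r$, and likewise $1/a'$. Multiply the two expansions and keep the terms of total degree at most $m$. This gives a polynomial $q_m(a,a')$ with

$$|aa'q_m(a,a')-1|\lesssim(m+1)\rho^m .$$

The absolute values of its coefficients have sum at most $C^{m+1}$. The step function $\Delta_k=(ba'-b'a)q_m(a,a')$ therefore satisfies

$$\|\Delta_k-(f_k-f_{k/2})\|_2\lesssim(m+1)\rho^mk^{-s}\lesssim\sqrt L\,n^{-s}e^{-V}.\tag{3.11}$$

Let $M\asymp\sqrt L$ be the largest value of $m+2$. Take $M$ independent batches whose sizes are Poisson with mean $n_1=n/(2M)$. If their total size exceeds $n$, we estimate each $\Delta_k$ by zero. This adds $O(e^{-cn})$ to the squared risk, so we may analyze the untruncated Poisson batches.

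Each batch estimates $a,a',b,b'$ without bias by scaled counts and sums of responses. The second moments are $O(1+k/n_1)$ for $a$ and $a'$. For $b$ and $b'$ they have the additional factor $1+\overline{f^2}$, where the bar denotes the average over the parent cell.

Using a different batch for each factor of a monomial gives an unbiased estimator $\hat\Delta_k$. Every monomial contains exactly one factor $b$ or $b'$, and different parent cells are independent. Hence

$$\operatorname{Var}\int\hat\Delta_k\psi_j\lesssim k^{-1}\{C(1+k/n_1)\}^{m+2}\le\frac{L^2}n\exp\{(m+2)(u+3\log L)\}.$$

By the inequality of arithmetic and geometric means,

$$(m+2)(u+3\log L)\le\frac{(V+3\tau+3s\log L)^2}{4s\tau}\le(1-2s)L-c\sqrt L\log L .$$

Add the $\hat\Delta_k$ to the estimator of $f_{k_0}$, and take the first $J_0$ coefficients. There are $O(\sqrt L)$ values of $k$, so the total variance is $o(n^{-2s}e^{-2V})$. By (3.11) and Bessel's inequality, the bias has norm $O(Ln^{-s}e^{-V})$. This proves (c). $\square$

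## APPENDIX

**PROOF OF LEMMA 3.1.** Fix the hidden variables.

*Condition 3.* Let $h=\sum_ih_i(w,u_i)\in F$. Given $w$, the summands are centered. Two distinct summands are independent unless their indices are adjacent and at most $m$. In that case their covariance equals the covariance of their conditional means given $Z_i$ and $Z_{i+1}$.

Gebelein's (1941) inequality states that functions of two jointly normal variables have absolute correlation at most that of the variables. Hence $|Eh_ih_{i+1}|\le(r/2)\|h_i\|_F\|h_{i+1}\|_F$. Since $Eh_i^2=\|h_i\|_F^2$, we get $|Eh(X)^2-\|h\|_F^2|\le r\|h\|_F^2$.

*Condition 5.* Let $\psi_k$ have level $\ell$, so that $\ell\lesssim1+\log k$. The first $k$ triples $(i,a,b)$ form a disjoint union of $O(\ell^3)$ sets $\{i\}\times I\times I'$, where $I$ and $I'$ are intervals of integers in $[0,2^\ell)$.

Walsh–Dirichlet kernels of order at most $2^\ell$ have $L_1$ norm $O(\ell)$. The kernel of each of these sets therefore has $L_1$ norm $O(\ell^2)$ under any law for which $(w,u_i)$ is uniform. Both our design and the uniform design have this property. Condition 5 follows with exponent $5$ and an absolute constant.

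*Membership in $\mathcal F$.* Truncate $\Phi^{-1}$ at $\pm\{2(\ell+1)\}^{1/2}$ and use its monotonicity. This shows that its squared $L_2$ distance from the step functions with $2^\ell$ equal cells is $O((\ell+1)2^{-\ell})$.

Put $D_0=1$ and $\ell_i=\log_2(KHD_i)$ for $0\le i\le m$. Then $m\le\ell_i\lesssim L$. The function $z_i$ depends on $w$ only through its cell, and dyadic shifts permute dyadic subintervals. Hence the squared coefficients of $z_i$ at levels above $\ell_i+\ell$ have sum $O((\ell+1)2^{-\ell})$. Since $s<1/2$ and $\|z_i\|_F=1$,

$$\sum_jj^{2s}\langle z_i,\psi_j\rangle_F^2\lesssim(\ell_i^22^{\ell_i})^{2s}\lesssim(nL^4)^{2s}e^{2\tau(m-i)}.$$

Different $z_i$ involve disjoint sets of basis functions, and $\beta_i\le\delta e^{-\tau(m-i)}$. The ellipsoid sum for $f_\pm$ is therefore $O(m\delta^2(nL^4)^{2s})=o(1)$. $\square$

**PROOF OF LEMMA 3.2.** For each $i\in\{1,\dots,m\}$, choose a pair of observations that is to share a bin. There are at most $N^{2m}$ such choices, and we fix one. Let $I_a$ be the set of indices whose pair contains observation $a$. Let $p_a$ be the probability function of the bins of $(Z_i)_{i\in I_a}$.

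The probability that all the chosen pairs share their bins is

$$\sum_{b_1,\dots,b_m}\ \prod_{a=1}^Np_a\big((b_i)_{i\in I_a}\big).$$

Each variable $b_i$ occurs in exactly two factors. In this situation the generalized Cauchy–Schwarz inequality of Finner (1992) bounds the sum by $\prod_a(\sum p_a^2)^{1/2}$.

Let $\Gamma_a$ be the principal submatrix of $\Gamma$ on $I_a$, so that $\|I-\Gamma_a\|\le r$. Let $\Lambda_a$ be the density of $N(0,\Gamma_a)$ with respect to $N(0,I)$. Under $N(0,I)$, every product of bins has probability $\prod_{i\in I_a}D_i^{-1}$. The Cauchy–Schwarz inequality gives

$$\Big(\prod_{i\in I_a}D_i\Big)\sum p_a^2\le\int\Lambda_a^2\,dN(0,I)=\det\{I-(I-\Gamma_a)^2\}^{-1/2}\le(1-r^2)^{-\#I_a/2}.$$

Taking square roots and multiplying over $a$ proves the lemma. $\square$

**PROOF OF LEMMA 3.3.** Choose $\varepsilon\in(0,1)$ with $r_1=r^2+2C_5^2\varepsilon<1$. Then choose $\lambda>1$ with $r_1\lambda^{\max(1,2s)}<1$. Take disjoint batches $S_1,\dots,S_M$ of sizes $n_l=\lceil\lambda^l\rceil$, with $M$ as large as possible. Then $\lambda^M\asymp n$. Put $k_l=\lfloor\varepsilon n_l\rfloor$ and

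$$u_0=0,\qquad u_l=u_{l-1}+\Pi_{k_l}\hat R_{S_l}(u_{l-1}),\qquad\tilde\theta=u_M .$$

The recursion is linear in the responses. Write $u_l=(\theta+e_l)+e_l'$, where the first term is the output for the responses $f(X_a)$ and the second is the output for $Y_a-f(X_a)$.

Given the earlier batches, $e_l$ has mean

$$\Pi_{k_l}(I-\Sigma)e_{l-1}-(I-\Pi_{k_l})\theta,$$

and these two terms are orthogonal. Its total conditional variance is at most $2C_5^2(k_l/n_l)|e_{l-1}|^2$. Therefore

$$E|e_l|^2\le r_1E|e_{l-1}|^2+C\lambda^{-2sl},$$

and $E|e_M|^2\lesssim n^{-2s}$.

Let $\gamma_l=\sup_{|v|=1}E\langle v,e_l'\rangle^2$. The conditional mean of $e_l'$ is $\Pi_{k_l}(I-\Sigma)e_{l-1}'$. For each fixed $x$, Condition 4 gives $Ef_{e'_{l-1}}(x)^2\le C_5^2k_l\gamma_{l-1}$. By Conditions 2 and 3,

$$\gamma_l\le r^2\gamma_{l-1}+\frac2{n_l}(\sigma^2+C_5^2k_l\gamma_{l-1})\le r_1\gamma_{l-1}+2\sigma^2\lambda^{-l}.$$

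Hence $\gamma_M\lesssim1/n$. $\square$

**PROOF OF LEMMA 3.4.** Fix $v$ and put $y_l=\rho^{-(l-h)}W_{l,h}v$. Then $y_l$ lies in the range of $P_l$, and

$$y_{l+1}=2P_{l+1}Ay_l-y_{l-1}.$$

Define $\mathcal I_l=|y_l|^2+|y_{l-1}|^2-2\langle Ay_l,y_{l-1}\rangle$. Since $A$ is self-adjoint,

$$\mathcal I_{l+1}-\mathcal I_l=\langle y_{l+1}-y_{l-1},\ y_{l+1}+y_{l-1}-2Ay_l\rangle .$$

The projections are increasing, so the first vector lies in the range of $P_{l+1}$. The second equals $-2(I-P_{l+1})Ay_l$ and is orthogonal to that range. Thus $\mathcal I_l=\mathcal I_h=|P_hv|^2$ for all $l\ge h$.

As $\|A\|\le1$, we also have $\mathcal I_l\ge(|y_l|-|y_{l-1}|)^2$. It follows that $|y_l|\le(l-h+1)|v|$. $\square$
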